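# AIRS: The Optimal Error Floor under Masked Reduction via Anchored Importance-Aware Rolling Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (FL), a client can evaluate its loss only on a submodel. The analysis of FIARSE assumes that magnitude pruning changes the retained partial derivatives by at most $\delta\|x\|$. It states a rate of $O(1/\sqrt T)$ up to an error floor that grows with the number of clients and with the norms of the iterates. We determine the best possible floor, up to an absolute constant, when this masked-reduction condition holds at every model. The condition only mentions large parameters, but we show that it forces approximate separability in the small ones. This leads to an algorithm, AIRS, that converges at rate $O(1/T)$ under partial participation. Its floor does not grow with the number of clients, the dimension or the iterates. From a zero initialization and with a common capacity $\gamma\le 3/4$, the floor is of order $\Delta\min\{L,\sqrt{L\delta}\,\gamma^{-1/4}\}$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. A lower bound for all randomized algorithms matches it, also for unequal capacities and every level of data heterogeneity.

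## 1 Introduction

Submodel extraction lets devices with little memory take part in training a large model [3, 7]. FIARSE, due to Wu et al. [12], sends each client the largest-magnitude parameters that fit its capacity. Suppose $A$ of the $N$ clients participate in each of $T$ rounds. Theorem 5.4 and Corollary 5.5 of [12] state that

$$
\min_{t}\|\nabla F(x^t)\|^2\le O\Big(\frac NA\cdot\frac{\Delta+\sigma^2}{\sqrt T}\Big)+\frac{32N}{T}\sum_t\delta_t^2\|x^t\|^2. \tag{1}
$$

Here $\sigma$ measures data heterogeneity, and $\delta_t\|x^t\|$ bounds the effect of pruning on the retained partial derivatives. Recent work keeps the same floor [1].

This floor has three weaknesses. It is linear in $N$. It contains iterate norms that the analysis does not control, as Deng et al. [6] observed. Finally, it ignores the partial derivatives that small clients never compute, so (1) fails without a further hypothesis (Example 3.1). We ask what accuracy masked reduction actually permits.

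**Contributions.**

- **Algorithmically**, we introduce Anchored Importance-aware Rolling Submodels (AIRS). Each submodel consists of a core of the largest parameters and one block of the others. With at most $2/\gamma$ submodels, a client of capacity $\gamma$ recovers its *entire* gradient with squared error $O(L\delta\sqrt{(1-\gamma)/\gamma}\,\|x\|^2)$.
- **Theoretically**, we prove an $O(1/T)$ rate with a floor that is fixed in advance by the problem parameters (Theorem 5.4). No algorithm improves this floor by more than an absolute constant (Theorem 5.5).
- **In the setting of [12]**, where masked reduction is assumed only along the iterates, we also improve (1) directly. Under the identity used in its proof, a variant of AIRS replaces $32N$ by $1+\frac12\ln(2N)$ and the rate $1/\sqrt T$ by $1/T$ (Theorem 5.7).

## 2 Related Work

**Convergence of Submodel Training.** The closest work is [12], from which we take magnitude masks and masked reduction. FedFIbOS [1] selects parameters by Fisher information and reuses (1). Zhou et al. [13] treat general masks under full participation, again with a floor that involves the iterate norms.

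Other analyses establish stationarity of a masked surrogate objective [5, 6]. In [6], passing to the original objective costs $\frac dN\sum_i(1-\gamma_i)(G^2+L^2\|x\|^2)$, where $G$ bounds the gradients. Shulgin and Richtárik [10] exhibit a residual error for independent subnetwork training on quadratics. These results concern particular methods, whereas our lower bound covers all methods.

**Tools from Earlier Work.** Rolling masks come from FedRolex [3]. Top-KAST [8] combines a magnitude-based active set with the exploration of further weights. Cutting a vector into blocks of decreasing magnitude is standard in compressed sensing [4]. The $\chi^2$ cost of reweighting clients appears in [11], and the descent inequality for biased gradients in [2]. We also use Landau's classical argument for bounding a derivative by function values, and a two-point indistinguishability argument. The new ingredients are the separability lemma, the resulting gradient estimate and the hard instance.

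## 3 Preliminary: Model-Heterogeneous Federated Learning

**Problem Formulation.** We seek a stationary point of $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$. Client $i$ can evaluate $F_i$ and $\nabla F_i$ only at vectors with at most $k_i=\gamma_id$ nonzero entries, where $k_i\in\{1,\dots,d\}$. Each round draws an independent uniform set of $A$ clients. Gradients are exact, as in the analysis of [12].

We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for $x$ with its entries outside $S$ set to zero, and $\mathbf 1_S$ for the indicator vector of $S$. A *top-$k$ set* of $x$ consists of $k$ coordinates of largest magnitude, with ties broken in any way. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum. A bar denotes the average over clients.

**Partial Averaging.** FIARSE averages each coordinate over the clients that hold it. Let $\nabla^{\rm hold}(x)$ be this average applied to the exact gradients $\nabla F_i(x)$, with value zero on coordinates that nobody holds. Define the *coverage bias*

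$$b(x)=\nabla^{\rm hold}(x)-\nabla F(x).$$

**Limitations.** The proof of (1) identifies $\nabla^{\rm hold}$ with $\nabla F$ [12, Appendix C.3]. The stated assumptions do not imply this identity.

**Example 3.1.** Let $\xi:\mathbb R\to\mathbb R$ be smooth and supported in $[-1,1]$, with $\xi(0)=0$ and $\xi'(0)=1$. Take $N=d=2$, $(k_1,k_2)=(2,1)$, $F_1=0$, $F_2(x)=\xi(x_2)$ and $x^0=(1,0)$.

The threshold of client 2 is $1$, and with this threshold its masked gradient vanishes identically. The three assumptions of [12] therefore hold, with $\delta_t=0$ and finite $\sigma$. FIARSE never moves, so $\|\nabla F(x^t)\|^2=1/4$ for all $t$. The right side of (1) tends to zero.

## 4 AIRS

**Solution Overview.** A small client must eventually report on the small parameters. Those parameters may interact strongly with the largest ones. We therefore keep the largest parameters in every submodel and rotate the rest.

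### 4.1 Submodel Construction

Consider a client with $k=k_i<d$, and put $m=\min\{\lceil k/2\rceil,d-k\}$. Sort the coordinates of $x$ by decreasing magnitude. The first $k-m$ form the *core* $H$. Cut the others into consecutive blocks $B_1,\dots,B_n$ of size $m$, the last possibly shorter. Then $n=1+\lceil(d-k)/m\rceil\le2/\gamma_i$.

The submodels are the vectors $x_{H\cup B_b}$, each with at most $k$ nonzero entries. Their gradients are assembled into

$$
g_i(x)=\big(\nabla F_i(x_{H\cup B_1})\big)_H+\sum_{b=1}^n\big(\nabla F_i(x_{H\cup B_b})\big)_{B_b}. \tag{2}
$$

A client with $k_i=d$ receives $x$ itself and returns $g_i(x)=\nabla F_i(x)$.

### 4.2 Algorithm Description

> **Algorithm 1 (AIRS).** Input: $x^0$, a probability vector $p\in\mathbb R^N$, and $\Lambda\ge0$. Set $s=0$.
>
> 1. In each round, every sampled client with an unprocessed submodel of $x^s$ receives the next one. It returns the corresponding part of (2).
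> 2. When all clients have finished, the *sweep* ends. Set $x^{s+1}=x^s-\frac1L\sum_ip_ig_i(x^s)$ and increase $s$ by one.
> 3. After $T$ rounds, let $Z$ be the number of completed sweeps and put $M=1+\min\{Z,\lfloor L/(8\Lambda)\rfloor\}$. If $\Lambda=0$, put $M=Z+1$.
> 4. Output $\hat x$, drawn uniformly from $x^0,\dots,x^{M-1}$.

A participant computes at most one gradient per round and stores nothing between rounds. The cap on $M$ keeps the iterates in the region where (2) is accurate.

## 5 Convergence Analysis

**Assumption 5.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta$, where $L,\Delta>0$.

**Assumption 5.2 (Bounded Global Variance).** For all $x$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 5.3 (Masked Reduction).** For every $i$, every $x$ and every top-$k_i$ set $S$ of $x$,

$$\|(\nabla F_i(x)-\nabla F_i(x_S))_S\|\le\delta_i\|x\|.$$

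Unlike [12], we do not require the thresholded gradient to be Lipschitz. On the other hand, Assumption 5.3 is imposed at every model, so that it describes the losses independently of the algorithm. The version in [12] includes a straight-through factor. Imposed at every model with constant $\delta$, it implies ours with constant $2\delta$. To see this, apply it at $x$ and at $x_S$, where the client returns the same vector, and treat ties by continuity.

Every $L$-smooth loss satisfies Assumption 5.3 with $\delta_i=L\sqrt{1-\gamma_i}$, and the constant can be much smaller. It is zero for separable losses. It is at most $L\sqrt{r/k_i}$ for a separable loss plus an $L$-smooth function of $r$ coordinates.

Define

$$
\omega_i=\sqrt{\frac{1-\gamma_i}{\gamma_i}},\qquad
\lambda_i=\min\big\{L,\sqrt{L\delta_i\omega_i}\big\},\qquad
\chi^2(p)=N\sum_i\Big(p_i-\frac1N\Big)^2 .
$$

Let $n_{\max}\le2/\min_i\gamma_i$ be the largest number of submodels of a client, and put $\ell=\lceil 8\frac NA(n_{\max}+\ln2N)\rceil$.

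**Theorem 5.4.** There is an absolute constant $C_0$ such that, under Assumptions 5.1–5.3, AIRS with $\Lambda=C_0\sum_ip_i\lambda_i$ satisfies

$$
\mathbb E\|\nabla F(\hat x)\|^2\le\frac{4L\Delta\ell}{T}+19\Lambda\Delta+3\sigma^2\chi^2(p)+6\Lambda^2\|x^0\|^2 .
$$

For uniform $p$, the third term is absent and Assumption 5.2 is not needed.

For $x^0=0$, the best weights give a floor of order

$$
\mathcal E_*=\min_{p}\Big\{\Delta\sum_ip_i\lambda_i+\sigma^2\chi^2(p)\Big\}, \tag{3}
$$

where $p$ ranges over probability vectors.

**Theorem 5.5.** There is an absolute constant $c>0$ with the following property. Let $d\ge16$ and $x^0=0$, and let each $\gamma_i$ lie in $(0,3/4]\cup\{1\}$. Fix any $L,\Delta>0$ and $\sigma,\delta_1,\dots,\delta_N\ge0$. Consider a randomized algorithm that makes any number of value and gradient queries to each $F_i$ at $k_i$-sparse points. On some instance satisfying Assumptions 5.1–5.3, its output obeys

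$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\mathcal E_*.$$

If $\sigma^2\ge L\Delta$, the right side can be replaced by $c(\bar\lambda\Delta+\bar\lambda^2\,\mathbb E\|\hat x\|^2)$.

**Corollary 5.6.** In the setting of Theorem 5.5, the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ as $T\to\infty$ is $\Theta(\mathcal E_*)$. With a minimizer of (3) as weights, AIRS attains

$$
\mathbb E\|\nabla F(\hat x)\|^2=O\Big(\frac NA\Big(\frac1{\min_i\gamma_i}+\log N\Big)\frac{L\Delta}T+\mathcal E_*\Big).
$$

For a direct comparison with (1), consider the *top-only variant* of AIRS. Once per sweep, client $i$ returns a vector $G_i^s$ supported on its top-$k_i$ set $S_i$, such as the straight-through gradient of [12]. All clients use the same tie-breaking order. The server takes a step of size $1/L$ using the partial average of these vectors. Here $n_{\max}=1$, and we set $M=Z+1$.

**Theorem 5.7.** Suppose that Assumption 5.1 holds and that, along the iterates, $\|G_i^s-(\nabla F_i(x^s))_{S_i}\|\le\tilde\delta_s\|x^s\|$ for all $i$. With $\kappa=1+\frac12\ln(2N)$, the top-only variant satisfies

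$$
\mathbb E\|\nabla F(\hat x)\|^2\le\frac{4L\Delta\ell}T+\mathbb E\,\frac1M\sum_{s<M}\Big(\|b(x^s)\|+\sqrt\kappa\,\tilde\delta_s\|x^s\|\Big)^2 .
$$

Theorems 5.4, 5.5 and 5.7 are proved in Appendices A, B and C. The corollary combines the first two.

**Remark 5.8.** When $b=0$, as in the proof of (1), Theorem 5.7 lowers the coefficient of the floor from $32N$ to $\kappa$ and needs no variance bound.

In general, a floor quadratic in $\delta$ is impossible. Fix $N$ and capacities as in Theorem 5.5, not all equal to one, and let $\delta_i=\delta\to0$. Then $\bar\lambda^2$ is proportional to $L\delta$. Hence no algorithm guarantees a finite bound $o_T(1)+O(N\delta^2)\,\mathbb E\|\hat x\|^2$ under Assumptions 5.1–5.3.

If all $\delta_i$ vanish, AIRS with uniform weights has no floor, whatever the data heterogeneity. This includes Example 3.1, on which FIARSE stalls.

## 6 Conclusion

Under masked reduction, the optimal error floor is (3), and a magnitude core with a rolling tail attains it at rate $O(1/T)$. The upper bound covers all capacities and initializations. The optimality statement covers $x^0=0$ and capacities in $(0,3/4]\cup\{1\}$, a range that contains every capacity in the experiments of [12].

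We do not claim that the coefficient of $1/T$ is optimal. For full models, variance reduction gives a better dependence on $N/A$ [9]. Stochastic gradients and an empirical evaluation are left for future work.

## Appendix A: Proof of Theorem 5.4

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. In A.1 and A.2 we fix a client with $k<d$, write $f$ for its loss, and drop the client index.

### A.1 Useful Lemmas

We use Assumption 5.3 in two forms. First, if $y$ and $y'$ agree on a common top-$k$ set $S$, then

$$
\|(\nabla f(y)-\nabla f(y'))_S\|\le\delta(\|y\|+\|y'\|). \tag{4}
$$

Second, let $a,a'$ be supported on a set $S$ of size $k$, and let $z$ be supported outside $S$. Suppose that $a_ja_j'\ge0$ and $|a_j|,|a'_j|\ge\|z\|_\infty$ for $j\in S$. Then $S$ is a top-$k$ set along the segment from $a+z$ to $a'+z$, and integration gives

$$
|f(a+z)-f(a)-f(a'+z)+f(a')|\le\delta\max\{\|a+z\|,\|a'+z\|\}\,\|a-a'\|. \tag{5}
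$$

In this subsection, $m$ is any integer with $1\le m\le\min\{k,d-k\}$, and $H$ is any set of size $k-m$. We say that $u$ *dominates* $z$ if $u$ is supported on $H$, $z$ is supported on $H^c$, and $|u_j|\ge\|z\|_\infty$ for all $j\in H$.

An *$m$-partition* $\mathcal B$ splits $H^c$ into blocks of size $m$, with at most one shorter block. It has at least two full blocks because $|H^c|\ge2m$. Put

$$
|z|_{\mathcal B}=\sqrt m\sum_{B\in\mathcal B}\|z_B\|_\infty,\qquad [z]=\sqrt m\,\|z\|_\infty+\frac{\|z\|_1}{\sqrt m}.
$$

We always have $[z]\le2|z|_{\mathcal B}$. If the blocks follow the magnitude order of $z$, then $|z|_{\mathcal B}\le[z]$, since the largest magnitude in a block is at most the mean magnitude in the preceding block.

**Lemma A.1 (Approximate separability).** Fix $m$, $H$, $\mathcal B$, a vector $u$ supported on $H$, and a closed orthant of $\mathbb R^{H^c}$. There is a function $\varphi(z)=\sum_j\varphi_j(z_j)$ with $\varphi_j(0)=0$ such that

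$$|f(u+z)-f(u)-\varphi(z)|\le C_1\delta\varrho\,|z|_{\mathcal B}$$

whenever $z$ lies in the orthant, $u$ dominates $z$, and $\varrho\ge\max\{\|u+z\|,\sqrt m\|z\|_\infty\}$. The constant $C_1$ is absolute.

*Proof.* Assumption 5.3 is invariant under sign changes of coordinates, so we may take the nonnegative orthant. Extend each block $B$ to a set $B^+\subseteq H^c$ of size $m$. Define

$$
\varphi_j(r)=\int_0^r\partial_jf(u+s\mathbf 1_{B^+})\,ds\quad(j\in B),\qquad e(y)=f(u+y)-f(u)-\varphi(y).
$$

Write $t=\|z\|_\infty$ and $\epsilon=\delta\varrho$. We apply (4) and (5) only at points $u+y$ with $0\le y\le z\vee t\mathbf 1_W$ for some set $W\subseteq H^c$ of size at most $3m$. These points have norm at most $2\varrho$.

*Step 0: tied coordinates.* Suppose that $y$ and $y'$ exceed a level $s$ on the same set $Q$ and agree there. Suppose also that each has at least $m$ entries $\ge s$. If both equal $s$ on a set $U$ with $|U|\le m-|Q|$, then

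$$
|\langle\nabla f(u+y)-\nabla f(u+y'),\mathbf 1_U\rangle|\lesssim\epsilon\sqrt{|U|}. \tag{6}
$$

Indeed, we can complete $H\cup Q\cup U$ to a set of size $k$ using coordinates where $y=s$. This is a common top-$k$ set of $u+y$ and $u+(y\vee y')$, and the two vectors agree on it. Apply (4), and then repeat the argument for $y'$.

*Step 1: vectors with a flat top.* Suppose that $y$ attains its maximum on at least $m$ coordinates. Differentiating along the path $s\mapsto y\wedge s$ gives

$$
e(y)=\int_0^{\|y\|_\infty}\sum_{B\in\mathcal B}\big\langle\nabla f(u+(y\wedge s))-\nabla f(u+s\mathbf 1_{B^+}),\ \mathbf 1_{B\cap\{y>s\}}\big\rangle\,ds .
$$

By (6) with $Q=\emptyset$, each summand is $O(\epsilon\sqrt m)$. It vanishes for $s\ge\|y_B\|_\infty$. Hence $|e(y)|\lesssim\epsilon|y|_{\mathcal B}$.

*Step 2: reduction to the largest entries.* Let $S\subseteq H^c$ be a top-$m$ set of $y$, and let $\theta=\min_{j\in S}y_j$. The terms involving $\varphi$ cancel in

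$$e(y)-e(y_S)-e(y\wedge\theta)+e(\theta\mathbf 1_S).$$

By (5), this expression is $O(\epsilon\sqrt m\|y\|_\infty)$. Step 1 applies to its last two terms, so

$$
|e(y)-e(y_S)|\lesssim\epsilon|y|_{\mathcal B}. \tag{7}
$$

*Step 3: creating a flat top.* Let $\theta$ be the $m$-th largest entry of $z$ on $H^c$. Suppose that at most $m-q$ entries exceed $\theta$, for an integer $1\le q\le m$. We claim that

$$
|e(z)|\lesssim\epsilon\sqrt{m/q}\;|z|_{\mathcal B}. \tag{8}
$$

Choose two full blocks $W_1,W_2$ and put $W_0=W_1\cup W_2$. Define

$$y^a(s)=z\vee s\mathbf 1_{W_a},\qquad I(s)=e(y^1(s))+e(y^2(s))-e(y^0(s)).$$

The contribution of $\varphi$ to $I(s)$ is the constant $-\varphi(z)$. For almost every $s\in(\theta,t)$, we therefore have

$$
I'(s)=\sum_{a=1}^2\big\langle\nabla f(u+y^a(s))-\nabla f(u+y^0(s)),\ \mathbf 1_{W_a\cap\{z<s\}}\big\rangle .
$$

Split each set $W_a\cap\{z<s\}$ into at most $\lceil m/q\rceil$ pieces of size at most $q$. Applying (6) with $Q=\{z>s\}$ gives $|I'(s)|\lesssim\epsilon m/\sqrt q$.

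For $s\le t$ we have $|y^a(s)|_{\mathcal B}\le3|z|_{\mathcal B}$. All three vectors $y^a(t)$ have flat tops, so $|I(t)|\lesssim\epsilon|z|_{\mathcal B}$. All three vectors $y^a(\theta)$ agree with $z$ on a common top-$m$ set, so (7) gives $|I(\theta)-e(z)|\lesssim\epsilon|z|_{\mathcal B}$. Since $\sqrt m\,t\le|z|_{\mathcal B}$, the claim follows.

*Step 4: induction on $m$.* Let $C_2$ be an absolute constant valid in (7) and (8), and set $C_1=74C_2$. The choice $q=1$ is always allowed in (8), and it proves the lemma for $m<72$.

For $m\ge72$, put $q=\lfloor m/72\rfloor\ge m/144$. Split a top-$m$ set $S\subseteq H^c$ of $z$ as $S_0\cup S_1\cup S_2$. Here $S_1$ and $S_2$ have size $q$ and together hold the $2q$ smallest entries in $S$.

Apply the induction hypothesis with block size $2q$, the vector $u+z_{S_0}$ on $H\cup S_0$, and a partition having $S_1\cup S_2$ as a block. Use it for the three vectors $z_{S_1\cup S_2}$, $z_{S_1}$ and $z_{S_2}$, with the same $\varrho$. All separable terms cancel, and we obtain

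$$
|e(z_S)-e(z_{S_0\cup S_1})-e(z_{S_0\cup S_2})+e(z_{S_0})|\le3C_1\epsilon\sqrt{2q}\,t\le\tfrac12C_1\epsilon|z|_{\mathcal B}.
$$

Each of the last three arguments has at most $m-q$ nonzero entries. By (8), each contributes at most $12C_2\epsilon|z|_{\mathcal B}$. Together with (7), this gives

$$|e(z)|\le(C_1/2+37C_2)\,\epsilon|z|_{\mathcal B}=C_1\epsilon|z|_{\mathcal B}.\qquad\square$$

Let $u,z,\varrho$ be as in the lemma, with $z$ in any orthant. Applying the lemma to $z$ and to each $z_B$ gives

$$
\Big|f(u+z)-f(u)-\sum_{B\in\mathcal B}\big(f(u+z_B)-f(u)\big)\Big|\lesssim\delta\varrho|z|_{\mathcal B}. \tag{9}
$$

If $z=z'+z''$ with disjoint supports, the partition sorted by the magnitudes of $z$ similarly gives

$$
|f(u+z)-f(u+z')-f(u+z'')+f(u)|\lesssim\delta\varrho[z]. \tag{10}
$$

**Lemma A.2 (Changing the core).** Let $a$ and $a'$ both dominate $z$, with $a_ja'_j\ge0$ for all $j$. Put $t=\|z\|_\infty$ and $D(y)=f(a+y)-f(a'+y)$. If $\varrho\ge\max\{\|a+z\|,\|a'+z\|,\sqrt m\,t\}$, then

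$$|D(z)-D(0)|\lesssim\delta\varrho\big(\|a-a'\|+\sqrt m\,t\big).$$

*Proof.* Let $S\subseteq H^c$ be a top-$m$ set of $z$. Choose $W\subseteq H^c\setminus S$ of size $m$, and put $y=t\mathbf 1_W$. By (5), both $|D(z)-D(z_S)|$ and $|D(y+z_S)-D(y)|$ are $O(\delta\varrho\|a-a'\|)$. Applying (10) with $a$ and with $a'$ gives

$$|D(y+z_S)-D(y)-D(z_S)+D(0)|\lesssim\delta\varrho\sqrt m\,t.$$

The triangle inequality completes the proof. $\square$

### A.2 Accuracy of the Gradient Estimate

From now on, $m=\min\{\lceil k/2\rceil,d-k\}$. Then $|H|+1\ge\max\{m,k/2\}$. In particular, $\sqrt m\|z\|_\infty\le\|u+z\|$ whenever $u$ dominates $z$.

To pass from (9) to gradients, we perturb $z$. The next lemma handles perturbations that are large compared with the entries they perturb.

**Lemma A.3.** Let $u$ dominate $z$. Let $v$ be supported on $H^c$, with $|z_j|\le|v_j|$ whenever $v_j\ne0$. If $\|u+z\|\le R$ and $\|v\|\le R$, then

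$$
|\langle\nabla f(u+z)-\nabla f(u),v\rangle|\lesssim L\|v\|^2+\delta R\Big([z]+\|v\|+\frac{\|v\|_1}{\sqrt m}\Big).
$$

*Proof.* Assume $v\ne0$. Put $\nu=\|v\|/\sqrt m$ and $t=\max\{\|z\|_\infty,\nu\}$. Then $\sqrt m\,t\le\min\{R,[z]+\|v\|\}$.

We first arrange that $|u_j|\ge t$ on $H$. This needs attention only when $\|z\|_\infty<\nu$.

- If $m=d-k$, then $|H^c|=2m$ and $\|z\|\le\sqrt2\|v\|$. Smoothness alone proves the lemma.
- Otherwise $|H|\le m$. Raising each $|u_j|$, $j\in H$, to $\max\{|u_j|,\nu\}$ moves $u$ by at most $\|v\|$. This changes the left side by at most $2L\|v\|^2$.

Next, set $z$ to zero on the support of $v$. This changes the left side by at most $L\|v\|^2$. After these changes, $\|u+z\|\le2R$.

The function $h(y)=f(u+z+y)-f(u+y)$ is $2L$-smooth, and we must bound $\langle\nabla h(0),v\rangle$. Write $v=v'+v''$, where $v''$ consists of the entries of magnitude greater than $t$. Its support $J$ has fewer than $m$ elements, because $t\ge\nu$.

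Since $u$ dominates $z+v'$, inequality (10) gives

$$|h(v')-h(0)|\lesssim\delta R\,[z+v'].$$

Apply Lemma A.2 on the set $H\cup J$, with block size $m-|J|$, $a=u+2v''$, $a'=u+v''$ and $\varrho=4R$. This gives

$$|h(2v'')-h(v'')|\lesssim\delta R(\|v\|+\sqrt m\,t).$$

By smoothness, these two differences equal $\langle\nabla h(0),v'\rangle$ and $\langle\nabla h(0),v''\rangle$ up to $O(L\|v\|^2)$. Add them, and use $[z+v']\le\sqrt m\,t+(\|z\|_1+\|v\|_1)/\sqrt m$. $\square$

**Lemma A.4.** There is an absolute constant $C_0$ such that $\|g_i(x)-\nabla F_i(x)\|\le C_0\lambda_i\|x\|$ for all $i$ and $x$.

*Proof.* The estimate is exact if $k=d$ or $x=0$, so assume otherwise and put $R=\|x\|$. Replacing $\delta$ by $\min\{\delta,L\sqrt{1-\gamma}\}$, we may assume $\delta\le L\min\{1,\omega\}$. Then $\delta\le\lambda$. Since $H\cup B_1$ is a top-$k$ set of $x$, the error on $H$ is at most $\delta R\le\lambda R$.

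Put $u=x_H$, $z=x_{H^c}$, $\mathcal B=\{B_1,\dots,B_n\}$ and $t_b=\|z_{B_b}\|_\infty$. On $\mathbb R^{H^c}$, define

$$E(y)=f(u+y)-f(u)-\sum_b\big(f(u+y_{B_b})-f(u)\big).$$

The blocks are disjoint, so $E$ is $2L$-smooth. Also $\nabla E(0)=0$. The error on $H^c$ is $w=\nabla E(z)$, and hence $\|w\|\le2LR$. This settles the case $\delta\omega\ge L$. We now assume $\delta\omega<L$ and $w\ne0$.

By the sorting, $t_b\le R/\sqrt{|H|+(b-1)m+1}$. We deduce that

$$
|z|_{\mathcal B}\le5\omega R,\qquad \sqrt n\lesssim1+\omega. \tag{11}
$$

Indeed, if $m=d-k$, then $n=2$ and $|z|_{\mathcal B}\le2R\sqrt{2m/k}=2\sqrt2\,\omega R$. Otherwise $n\le3(d-k)/m\le6\omega^2$ and $t_b\le R/\sqrt{bm}$, which gives $|z|_{\mathcal B}\le2\sqrt nR$.

For $0<r\le R$, put $v=rw/\|w\|$. Split its coordinates as $v=v^\circ+v^++v^-$:

- $v^\circ$ holds the coordinates $j\in B_b$ with $|v_j|>t_b$, for all $b$;
- $v^+$ holds the remaining coordinates with $v_jz_j>0$;
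- $v^-$ holds the rest.

On each block $B_b$, the vectors $z$, $z-v^+$ and $z+v^-$ have entries of magnitude at most $t_b$. By (9) with $\varrho=2R$, we have $|E|\lesssim\delta R|z|_{\mathcal B}$ at all three points. Smoothness of $E$ then gives

$$|\langle w,v^+\rangle|+|\langle w,v^-\rangle|\lesssim Lr^2+\delta R|z|_{\mathcal B}.$$

For the remaining part, write

$$
\langle w,v^\circ\rangle=\langle\nabla f(u+z)-\nabla f(u),v^\circ\rangle-\sum_b\langle\nabla f(u+z_{B_b})-\nabla f(u),v^\circ_{B_b}\rangle ,
$$

and apply Lemma A.3 to each term. Both $[z]$ and $\sum_b[z_{B_b}]$ are at most $2|z|_{\mathcal B}$. Moreover, $\sum_b\|v_{B_b}\|^2=r^2$ and $\|v\|_1/\sqrt m\le\sum_b\|v_{B_b}\|\le\sqrt n\,r$. Adding the three parts gives

$$r\|w\|\lesssim Lr^2+\delta R|z|_{\mathcal B}+\delta R\sqrt n\,r.$$

By (11),

$$\|w\|\lesssim Lr+\frac{\delta\omega R^2}{r}+\delta(1+\omega)R.$$

Take $r=R\sqrt{\delta\omega/L}$, or let $r\to0$ if $\delta=0$. Both $\delta$ and $\delta\omega$ are at most $\lambda=\sqrt{L\delta\omega}$, so $\|w\|\lesssim\lambda R$. $\square$

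### A.3 Main Proof of Theorem 5.4

Let $e^s=\sum_ip_ig_i(x^s)-\nabla F(x^s)$. We have

$$\sum_ip_i\nabla F_i-\nabla F=\sum_i\Big(p_i-\frac1N\Big)(\nabla F_i-\nabla F).$$

Lemma A.4 and the Cauchy–Schwarz inequality therefore give

$$
\|e^s\|\le\Lambda\|x^s\|+\beta,\qquad \beta^2=\sigma^2\chi^2(p). \tag{12}
$$

For uniform $p$, this holds with $\beta=0$ without Assumption 5.2.

**Descent.** Smoothness gives $F(x^{s+1})\le F(x^s)-\frac1{2L}\|\nabla F(x^s)\|^2+\frac1{2L}\|e^s\|^2$. The sequence $(x^s)$ does not depend on the sampling, so we may regard it as defined for all $s$. Summing, we obtain for every $K$

$$
\sum_{s<K}\|\nabla F(x^s)\|^2\le2L\Delta+\sum_{s<K}\|e^s\|^2. \tag{13}
$$

**Control of the iterates.** Put $\Xi=\max_{s<M}\|e^s\|^2$. For $s<M$, inequality (13) yields

$$
\|x^s-x^0\|^2\le\frac{2s}{L^2}\sum_{r<s}\big(\|\nabla F(x^r)\|^2+\|e^r\|^2\big)\le\frac{4s\Delta}L+\frac{4s^2\Xi}{L^2}.
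$$

Since $s\Lambda\le L/8$, it follows that $\Lambda^2\|x^s-x^0\|^2\le\Lambda\Delta/2+\Xi/16$. Inserting this into (12) gives

$$\Xi\le4\Lambda^2\|x^0\|^2+2\Lambda\Delta+\Xi/4+2\beta^2,$$

and so $\Xi\le6\Lambda^2\|x^0\|^2+3\Lambda\Delta+3\beta^2$. Also $1/M\le1/(Z+1)+8\Lambda/L$. By (13),

$$
\frac1M\sum_{s<M}\|\nabla F(x^s)\|^2\le\frac{2L\Delta}{Z+1}+19\Lambda\Delta+3\beta^2+6\Lambda^2\|x^0\|^2. \tag{14}
$$

**Number of sweeps.** Divide the rounds into windows of length $\ell$. Within a window, the number of appearances of a given client is binomial with mean $\mu\ge8(n_{\max}+\ln2N)$. By the Chernoff bound, it is below $n_{\max}$ with probability at most $e^{-\mu/8}\le1/(2N)$.

Thus, independently for each window and with probability at least $1/2$, every client appears at least $n_{\max}$ times. A sweep ends in every such window. Hence $Z$ stochastically dominates $\mathrm{Bin}(\lfloor T/\ell\rfloor,1/2)$. Since $\mathbb E[1/(1+\mathrm{Bin}(j,1/2))]\le2/(j+1)$, we get

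$$
\mathbb E\frac1{Z+1}\le\frac{2\ell}T. \tag{15}
$$

Taking expectations in (14) proves the theorem. $\square$

## Appendix B: Proof of Theorem 5.5

We build two instances that agree at every permitted query. They differ by a perturbation that is active only at dense models and whose steep direction lies in the pruned coordinates.

### B.1 Choice of Amplitudes

We first find numbers $a_i\in[0,\lambda_i]$ such that

$$
\bar a\Delta\ge\mathcal E_*,\qquad \Delta\operatorname{Var}(a)\le2\sigma^2\bar a, \tag{16}
$$

where $\operatorname{Var}(a)=\frac1N\sum_i(a_i-\bar a)^2$.

Let $p$ minimize (3), and put $\alpha=2\sigma^2/\Delta$. The optimality conditions give a number $\mu$ with $\lambda_i+\alpha Np_i\ge\mu$ for all $i$, with equality when $p_i>0$. In particular, $\mu\ge0$.

Set $a_i=\mu-\alpha Np_i$. Then $a_i=\lambda_i$ if $p_i>0$, and $a_i=\mu\le\lambda_i$ otherwise. Consequently,

$$0\le\sum_ip_i\lambda_i=\sum_ip_ia_i=\bar a-\alpha\chi^2(p).$$

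It follows that $\mathcal E_*=\bar a\Delta-\sigma^2\chi^2(p)$ and $\operatorname{Var}(a)=\alpha^2\chi^2(p)\le\alpha\bar a$. This proves (16).

If $\sigma^2\ge L\Delta$, we instead take $a_i=\lambda_i$. This choice satisfies (16) because uniform weights are feasible in (3) and $\operatorname{Var}(\lambda)\le L\bar\lambda$.

Both claims of the theorem now follow from a lower bound of order $\bar a\Delta+\bar a^2\,\mathbb E\|\hat x\|^2$. We may assume $\bar a>0$.

### B.2 The Hard Instances

Fix $\xi$ as in Example 3.1. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Choose a set $V$ of $\lfloor d/16\rfloor\ge d/32$ coordinates. For $0<w\le\sqrt d$, define

$$
G(x)=\psi\Big(\frac8d\sum_{j=1}^d\psi(x_j)\Big),\qquad
q(x)=\frac1{\sqrt{|V|}}\sum_{j\in V}\xi(x_j),\qquad
P_w=c_0Lw^2\,G\,\xi(q/w),
$$

and set $P_0=0$. Here $c_0>0$ is a sufficiently small absolute constant. With $w_i=a_i\sqrt d/L\le\sqrt d$ and $x^*=3\cdot\mathbf 1_{V^c}$, put

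$$
\Phi(x)=\frac L4\|x_V\|^2+\frac{\bar a}4\|x_{V^c}-x^*\|^2,\qquad F_i^\pm=\Phi\pm P_{w_i},\qquad \bar P=\frac1N\sum_iP_{w_i}.
$$

**Smoothness.** Differentiation gives $|\partial_jG|\lesssim1/d$, $\|\nabla^2G\|\lesssim1/d$, $\|\nabla q\|\lesssim1$ and $\|\nabla^2q\|\lesssim1/\sqrt d$. With $\xi$ and its derivatives evaluated at $\zeta=q/w$,

$$
\begin{aligned}
\nabla P_w&=c_0L\big[w^2\xi\nabla G+wG\xi'\nabla q\big],\\
\nabla^2P_w&=c_0L\big[w^2\xi\nabla^2G+w\xi'(\nabla G\nabla q^\top+\nabla q\nabla G^\top)+G\xi''\nabla q\nabla q^\top+wG\xi'\nabla^2q\big],\\
\partial_w\nabla P_w&=c_0L\big[w(2\xi-\zeta\xi')\nabla G+G(\xi'-\zeta\xi'')\nabla q\big].
\end{aligned}
$$

The last two brackets have norm $O(1)$, because $w\le\sqrt d$ and $\xi$ has compact support. Also $\nabla P_w\to0$ as $w\to0$. For small $c_0$ and all $w,w'\in[0,\sqrt d]$, we obtain

$$
\|\nabla^2P_w\|\le L/2,\qquad\|\nabla P_w-\nabla P_{w'}\|\le L|w-w'|,\qquad|P_w|\le Lw^2/2. \tag{17}
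$$

Since $\bar a\le L$, each $F_i^\pm$ is $L$-smooth.

**Indistinguishability.** If $\sum_j\psi(x_j)\ge d/4$, then $G$ and $\nabla G$ vanish at $x$, and so do $P_w$ and $\nabla P_w$. This condition holds at every vector with at most $3d/4$ nonzero entries. A client with $\gamma_i=1$ has $\lambda_i=0$, so $P_{w_i}=0$. The two instances therefore answer every permitted query identically.

**Masked reduction.** The function $\Phi$ is separable and contributes no error. Let $k_i\le3d/4$, and let $S$ be a top-$k_i$ set of $x$. Since $\nabla P_{w_i}(x_S)=0$, we only need to bound $(\nabla P_{w_i}(x))_S$, and only when $\sum_j\psi(x_j)<d/4$.

In that case, more than $3d/4$ entries of $x$ exceed $1$. Hence $\|x\|\ge\sqrt d/2$, and $|x_j|>1$ for every $j\in S$. The latter gives $(\nabla q(x))_S=0$. Using $a_i^2\le L\delta_i\omega_i$, we find

$$
\|(\nabla P_{w_i}(x))_S\|\lesssim\frac{c_0Lw_i^2\sqrt{k_i}}d=\frac{c_0a_i^2\sqrt{k_i}}L\le c_0\delta_i\omega_i\sqrt{k_i}\le c_0\delta_i\sqrt d .
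$$

For small $c_0$, Assumption 5.3 follows.

**Gap and variance.** We have $F^\pm(0)=\Phi(0)\le\frac94\bar ad$. By (17) and $a_i\le L$, we also have $|\bar P|\le\bar ad/2$. Thus $F^\pm(0)-\inf F^\pm\le3\bar ad$.

The variance of the client gradients is at most $\frac1N\sum_i\|\nabla P_{w_i}-\nabla P_{\bar w}\|^2$. By (17), this is at most $d\operatorname{Var}(a)$.

### B.3 Main Proof of Theorem 5.5

Consider

$$
\Gamma(x)=\tfrac12\big(\|\nabla F^+(x)\|^2+\|\nabla F^-(x)\|^2\big)=\frac{L^2}4\|x_V\|^2+\frac{\bar a^2}4\|x_{V^c}-x^*\|^2+\|\nabla\bar P(x)\|^2 .
$$

If $\|x_{V^c}-x^*\|^2>d/16$, then $\Gamma(x)\ge\bar a^2d/64$.

Otherwise, at most $d/16$ entries of $x$ in $V^c$ are below $2$. At the point $x'=x_{V^c}$ we then have $\sum_j\psi(x'_j)\le d/8$, so $G(x')=1$. Also $q(x')=0$ and $\|\nabla q(x')\|=1$, and hence $\|\nabla\bar P(x')\|=c_0\bar a\sqrt d$. By (17),

$$\frac L2\|x_V\|+\|\nabla\bar P(x)\|\ge c_0\bar a\sqrt d,$$

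which gives $\Gamma(x)\ge c_0^2\bar a^2d/2$.

In addition, $\Gamma(x)\ge\frac{\bar a^2}4\|x-x^*\|^2$ and $\|x^*\|^2\le9d$. Combining these bounds, we get $\Gamma(x)\gtrsim\bar a^2(d+\|x\|^2)$ for every $x$.

Now replace each loss by $\rho^2F_i^\pm(\cdot/\rho)$, where $\rho^2=\Delta/(3\bar ad)$. This preserves $L$, the $\delta_i$ and indistinguishability. The gap becomes at most $\Delta$. By (16), the variance becomes at most $\Delta\operatorname{Var}(a)/(3\bar a)\le\sigma^2$. Both rescaled instances thus satisfy Assumptions 5.1–5.3, and for them

$$\Gamma(x)\gtrsim\bar a\Delta+\bar a^2\|x\|^2\qquad\text{for every }x.$$

The output $\hat x$ has the same distribution on the two instances. On at least one of them,

$$\mathbb E\|\nabla F(\hat x)\|^2\ge\mathbb E\,\Gamma(\hat x)\gtrsim\bar a\Delta+\bar a^2\,\mathbb E\|\hat x\|^2.\qquad\square$$

## Appendix C: Proof of Theorem 5.7

Order the clients by decreasing capacity, and put $\varepsilon_i=G_i^s-(\nabla F_i(x^s))_{S_i}$. The sets $S_i$ are nested, so coordinate $j$ is held by clients $1,\dots,h_j$ for some $h_j\ge0$. Since $\sum_{i\le h}(2i-1)=h^2$, the Cauchy–Schwarz inequality gives, for $h_j\ge1$,

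$$
\Big(\frac1{h_j}\sum_{i\le h_j}\varepsilon_{ij}\Big)^2\le\sum_{i\le h_j}\frac{\varepsilon_{ij}^2}{2i-1}.
$$

Sum over $j$. The partial average of the $\varepsilon_i$ has squared norm at most

$$\sum_{i=1}^N\frac{\|\varepsilon_i\|^2}{2i-1}\le\kappa\,\tilde\delta_s^2\|x^s\|^2 .$$

The partial average of the $G_i^s$ therefore differs from $\nabla F(x^s)$ by at most $\|b(x^s)\|+\sqrt\kappa\,\tilde\delta_s\|x^s\|$. Insert this bound into (13) with $K=M=Z+1$, divide by $M$, and apply (15). $\square$
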